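\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\sA}{\mathsf{A}}
\DeclareMathOperator{\conv}{conv}

\title{Particle Methods for Decentralized Stochastic Control\\ under Partial Observation: A Dichotomy of Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

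\begin{document}
\maketitle

\begin{abstract}
A control problem with one partially informed controller can be approximated by a fully observed problem for weighted particles. We study the corresponding construction for a team whose members observe different noisy channels of a hidden diffusion. Each source of noise is copied $N$ times, and a central planner controls the resulting array of particles. The value $V^N$ of this standard Markov problem is a lower bound for the team value $V$. For bounded Lipschitz dynamics, locally Lipschitz costs and compact action sets, with control in the drift and running cost only, we determine exactly which information patterns guarantee an algebraic rate. If the controllers' sets of channels are pairwise equal or disjoint, then $V-V^N=O(N^{-\gamma})$ for every $\gamma<1/6$. When the controls enter affinely with twice differentiable coefficients, this holds for every $\gamma<1/2$, and $1/2$ is optimal. The exponents depend neither on the dimension nor on the number of controllers. For every other pattern, strictly nested ones included, there is a two-dimensional, uniformly elliptic, control-affine model with $V-V^N\ge c(\log N)^{-C}$. For one public channel added to disjoint private ones, we also prove a logarithmic upper bound. The positive results rest on a chaining inequality for Bellman martingales, and the lower bound on the sum-check protocol.
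\end{abstract}

{\bf Key words.} Decentralized stochastic control; Partial observation; Particle method; Information pattern; Rate of convergence

{\bf MSC codes.} 93E20, 93A14, 65C35

\section{Introduction}

Many systems are run by several agents who share an objective but do not pool their measurements. Vehicles in a fleet and stations in a power grid each act on their own sensors. Such team problems are much less understood than problems with one controller. Linear--quadratic Gaussian teams can require nonlinear policies \cite{W68}, finite models are NEXP-hard \cite{BGIZ}, and in general there is no single filter on which all decisions can be based. A numerical search over policies gives an upper bound for the optimal cost, but does not say how far away the optimum is.

For one controller, Lauri\`ere, Tan and Yang \cite{LTY}, building on Bouchard and Tan \cite{BT}, remove the information constraint as follows. They simulate $N$ weighted copies of the hidden state and let a planner see all of them. In exchange, all copies must receive the same action. This is an ordinary finite-dimensional control problem, and its value converges to the partially observed value.

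We apply the same principle to teams. We copy the hidden noise and each observation channel $N$ times, and attach a particle to every combination of copies. The planner sees everything, but two particles that a controller could not tell apart must receive the same action from that controller. The value $V^N$ of this problem is at most the team value $V$. The gap measures how well the planner can fit its decisions to the sample, and our question is how large $N$ must be to make it small.

The answer depends on the information pattern. Our standing assumptions are bounded Lipschitz dynamics, locally Lipschitz costs of quadratic growth, compact action sets and an initial law with an exponential moment. The volatilities and the observation drifts are uncontrolled. We need no convexity or ellipticity, and the controllers may signal to one another through the state. We prove the following results.
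\begin{itemize}
\item {\bf Separated patterns.} Suppose that the controllers' sets of channels are pairwise equal or disjoint. Then $V-V^N=O(N^{-\gamma})$ for every $\gamma<1/6$. For control-affine models with $C^{1,2}$ control coefficients, every $\gamma<1/2$ is allowed, and no $\gamma>1/2$ is. The same bounds hold in expectation if only $N^2$ particles are kept, whatever the number of controllers (Theorem~\ref{thm:sep}).

\item {\bf All other patterns.} For every pattern that is not separated, there is a control-affine, uniformly elliptic model in dimension two, of any prescribed finite smoothness, with $V-V^N\ge c(\log N)^{-C}$ for all $N\ge2$ (Theorem~\ref{thm:low}).

\item {\bf A public channel.} If one channel seen by everybody is added to a separated pattern, then $V-V^N=O((\log N)^{-\gamma})$ for every $\gamma<1/2$ (Theorem~\ref{thm:pub}).
\end{itemize}
Consider, for example, two controllers with private sensors in a control-affine model. Accuracy $\eps$ requires at most $\eps^{-2-o(1)}$ copies. With an additional shared sensor, the worst-case number of copies is exponential in a power of $1/\eps$. Nested and common information simplify the structural theory of teams \cite{HC,NMT}, but for this particle method they are the obstruction.

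\paragraph{Related works.}
Three lines of research are relevant. The first concerns particle approximations with one controller. Convergence is proved in \cite{BT,LTY}, and \cite{BT} gives rates under additional structure. Bayraktar, Ekren, He and Zhang \cite{BEHZ} obtain the sharp order $N^{-1/2}$ on the torus, for constant volatilities and data whose required smoothness grows with the dimension. They allow dependence on the filter and general dependence on the action. These works do not treat several controllers. Lower bounds obtained by giving a controller extra information are known as information relaxations \cite{BSS}.

The second line concerns teams. Making the observations independent by a change of measure is Witsenhausen's static reduction \cite{W88}; see \cite{CA} for continuous time. Pradhan and Y\"uksel \cite{PY} prove existence of optimal policies and convergence of time discretizations for decentralized diffusions. Jackson and Lacker \cite{JL} bound the gap between distributed and centralized control under convexity assumptions. We do not know of a published rate for a particle approximation of a team with noisy observations, or of a classification of patterns by rate.

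The third line supplies tools. Subsampling theorems are known for dense constraint satisfaction problems \cite{GGR,AFKK} and for one-round games with independent questions \cite{AIM}. From there we take the idea of successive best responses, analysed through a small sample. Our Theorem~\ref{thm:disc} is a version for many rounds, in which the planner adapts to all copies as they evolve. Its proof uses Maurey's sampling argument \cite{Pis}, chaining \cite{Dud}, a multilevel decomposition \cite{Gil} and an offset in the spirit of \cite{LRS}. The additional ingredient is Lemma~\ref{lem:link}, which controls the difference of two Bellman martingales by the accumulated regret. The game in our lower bound adapts the sum-check protocol \cite{LFKN} and its use to reduce a claim about a table to one random query \cite{KR}.

\paragraph{Organization of the paper.}
Section~\ref{sec:form} introduces the team problem and the particle array, and states the three theorems. Section~\ref{sec:up} proves the upper bounds. Section~\ref{sec:low} constructs the example with logarithmic error. Section~\ref{sec:ccl} discusses what remains open.

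\section{Problem formulation and particle approximation}\label{sec:form}

We fix a horizon $T>0$ and write $[N]=\{1,\dots,N\}$. Unless stated otherwise, vectors carry the Euclidean norm and matrices the Frobenius norm.

\subsection{A team control problem with partial observation}

There are $n$ controllers. Controller $i$ acts in a compact set $A_i\subset\R^{D_i}$, and $A=A_1\times\dots\times A_n\subset\R^D$. The hidden state $X\in\R^d$ and the observation channels $U^j\in\R^{d_j}$, $j\in[r]$, follow
\[
\dd X_t=b(t,X_t,\alpha_t)\,\dd t+\sigma(t,X_t)\,\dd W_t+\sigma_0(t,X_t)\,\dd B_t,
\qquad
\dd U^j_t=h^j(t,X_t)\,\dd t+\dd B^j_t .
\]
Here $X_0\sim\mu_0$, and $W$ and $B=(B^1,\dots,B^r)$ are independent standard Brownian motions. Controller $i$ observes the channels in a nonempty set $S_i\subset[r]$. We call $(S_1,\dots,S_n)$ the \emph{information pattern}.

The \emph{audience} of channel $j$ is $\{i:j\in S_i\}$. Channels with the same audience can be merged into one vector channel, and the noise of an unobserved channel can be included in $W$. We therefore assume that the audiences are nonempty and distinct. The pattern is \emph{separated} if each $S_i$ is a singleton. Before merging, this means that the sets $S_i$ are pairwise equal or disjoint.

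\paragraph{Formulation under the reference probability.}
As in \cite{LTY}, we work under a measure $\Q$ for which $\xi\sim\mu_0$, $W$ and $U=(U^1,\dots,U^r)$ are independent, and $W$ and $U$ are standard Brownian motions. All expectations are taken under $\Q$. With $h=(h^1,\dots,h^r)$, let
\begin{equation}\label{eq:sde}
\begin{aligned}
\dd X_t&=(b-\sigma_0h)(t,X_t,\alpha_t)\,\dd t+\sigma(t,X_t)\,\dd W_t+\sigma_0(t,X_t)\,\dd U_t, & X_0&=\xi,\\
\dd L_t&=L_t\,h(t,X_t)\cdot\dd U_t, & L_0&=1 .
\end{aligned}
\end{equation}
The physical dynamics hold under $L_T\,\dd\Q$. A \emph{team control} is a process $\alpha=(\alpha^1,\dots,\alpha^n)$ in which $\alpha^i$ is an $A_i$-valued predictable functional of $(U^j)_{j\in S_i}$. We set
\[
\Gamma(\alpha):=L_T\Big(\int_0^Tf(t,X_t,\alpha_t)\,\dd t+g(X_T)\Big),
\qquad
V:=\inf_{\alpha\text{ team control}}\E\,\Gamma(\alpha).
\]

\begin{assumption}\label{as:1}
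There is $\Lambda\ge1$ such that $|a|\le\Lambda$ on $A$ and $\int e^{|x|/\Lambda}\mu_0(\dd x)\le2$. The functions $b,\sigma,\sigma_0,h$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz in all their arguments. Moreover, $|f(t,x,a)|\le\Lambda(1+|x|^2)$ and
\[
|f(t,x,a)-f(t',x',a')|\le\Lambda(1+|x|^2+|x'|^2)\big(|t-t'|+|x-x'|+|a-a'|\big),
\]
and $g$ satisfies the same two bounds.
\end{assumption}

\begin{assumption}\label{as:2}
We have $(b,f)(t,x,a)=(b_0,f_0)(t,x)+\mathsf B(t,x)a$, where $\mathsf B$ is of class $C^{1,2}$. The operator norms of $\mathsf B$, $\partial_t\mathsf B$, $D_x\mathsf B$ and $D_x^2\mathsf B$ are at most $\Lambda(1+|x|^2)$.
\end{assumption}

\begin{remark}
The sets $A_i$ need not be convex. Replacing $A_i$ by the graph of a continuous function $c_i$ shows that Assumption~\ref{as:2} covers control costs $\sum_ic_i(a^i)$, such as $\sum_i|a^i|^2$. It excludes products of the actions of different controllers.
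\end{remark}

\subsection{Approximation by a controlled particle array}

Take mutually independent copies $(\xi^k,W^k)$ and $U^{j,k}$, for $k\in[N]$ and $j\in[r]$. Let $\mathbb F^N$ be the filtration generated by all of them. A \emph{planner control} is a family of $\mathbb F^N$-predictable processes
\[
\alpha^{i,\mathbf q}\in A_i,\qquad i\in[n],\quad\mathbf q\in[N]^{S_i}.
\]
A \emph{cell} is an index $\bk=(k_0,\dots,k_r)\in[N]^{r+1}$. Its particle $(X^{\bk},L^{\bk})$ solves \eqref{eq:sde} with the inputs $\xi^{k_0},W^{k_0},U^{1,k_1},\dots,U^{r,k_r}$. The action of controller $i$ in this cell is $\alpha^{i,\mathbf q}$ with $\mathbf q=(k_j)_{j\in S_i}$. Writing $\Gamma^{\bk}$ for the resulting cost, we define
\begin{equation}\label{eq:VN}
V^N:=\inf_{\text{planner controls}}\ \frac1{N^{r+1}}\sum_{\bk}\E\,\Gamma^{\bk}.
\end{equation}
This is a fully observed Markov control problem in finite dimension, with a compact action set. For $n=r=1$, the cells with a given $k_1$ form the particle system of \cite{LTY}, and $V^N$ is the value studied there.

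We also consider a sparse array. Draw $N^2$ cells independently and uniformly, and let $\widetilde V^N$ be the infimum of the average of $\E\,\Gamma^{\bk}$ over these cells. It is a random variable, through the choice of the cells.

\begin{proposition}
Under Assumption~\ref{as:1}, we have $V^1\le V^2\le\dots\le V$ and $\widetilde V^N\le V$.
\end{proposition}

\begin{proof}
Applying a team control $\alpha$ in every cell gives a planner control for which every cell has expected cost $\E\,\Gamma(\alpha)$. Next, the cost of an array of side $N+1$ is the average of the costs of its subarrays of side $N$. Fixing the values of the copies outside a subarray gives a planner control for that subarray. Each of these costs is therefore at least $V^N$.
\end{proof}

\begin{theorem}\label{thm:sep}
Let Assumption~\ref{as:1} hold and let the pattern be separated. Let $0<\gamma<1/6$, or let $0<\gamma<1/2$ if Assumption~\ref{as:2} also holds. There is $C=C(\Lambda,T,\gamma)$ such that
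\[
0\le V-V^N\le C\,nD\log(2n)\,N^{-\gamma}\qquad\text{for all }N\ge1 .
\]
The same bounds hold for $V-\E\widetilde V^N$. Moreover, there is a model with this pattern that satisfies both assumptions and has $V-V^N\ge cN^{-1/2}$ for some $c>0$ and all $N$.
\end{theorem}

\begin{theorem}\label{thm:low}
Fix a pattern that is not separated and an integer $k\ge2$. There are a model satisfying Assumptions~\ref{as:1} and~\ref{as:2} and constants $c,C>0$ such that
\[
V-V^N\ge c\,(\log N)^{-C}\qquad\text{for all }N\ge2 .
\]
The model has $T=1$, $d=2$, $\sigma=I_2$, $h=0$, scalar channels, $A_i=[0,1]$, and coefficients of class $C^k$.
\end{theorem}

Thus an algebraic rate holds for all models satisfying Assumption~\ref{as:1} if and only if the pattern is separated. In Theorem~\ref{thm:low} the channels act on the state through $\sigma_0$, and all likelihood weights equal one. The slow convergence is therefore unrelated to weight degeneracy.

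\begin{theorem}\label{thm:pub}
Let Assumption~\ref{as:1} hold. Suppose that every controller observes channel~$1$ and at most one other channel. For every $0<\gamma<1/2$ there is $C=C(\Lambda,T,\gamma,n,D,d_1)$ such that
\[
0\le V-V^N\le C(\log N)^{-\gamma}\qquad\text{for all }N\ge2 .
\]
\end{theorem}

\section{Convergence rates}\label{sec:up}

We write $[x]_\theta:=(-\theta)\vee(x\wedge\theta)$ and $\mu(\psi):=\int\psi\,\dd\mu$.

\subsection{A sampling theorem for discrete-time teams}

Consider players $j=0,\dots,r$ and rounds $m=1,\dots,K$. In round $m$, player $j$ receives a signal $\zeta^j_m$ in a Polish space and then chooses an action $a^j_m$ in a finite set, which may depend on $j$ and $m$. All signals are independent. The \emph{record} of player $j$ is $z^j=(\zeta^j,a^j)$, the sequence of its signals and actions. A \emph{strategy} chooses each $a^j_m$ as a Borel function of $\zeta^j_1,\dots,\zeta^j_m$.

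For a bounded Borel cost $F(z^0,\dots,z^r)$, write $F(\mu^0,\dots,\mu^r)$ for its integral against $\mu^0\otimes\dots\otimes\mu^r$. Let $v(F)$ be the infimum of this integral when each $\mu^j$ is the law of the record under a strategy.

A \emph{planner} runs $N$ copies of each player, with independent signals. It chooses the actions of all copies in round $m$ as Borel functions of all signals up to round $m$. Let $\hat\mu^j$ be the empirical law of the $N$ records of player $j$.

\begin{theorem}\label{thm:disc}
Let $N\ge3$, and let $F$ be a sum of $\ell$ Borel functions $F_l$ with $|F_l|\le\beta_l$. Suppose that $F_l$ depends on each action sequence $a^j$ only through a function of $a^j$, called its label, with values in a finite set $E_l^j$. Suppose that
\[
\prod_{j=0}^r|E^j_l|\le e^{H_l},\qquad H_l\ge\log(\ell N),\qquad\beta_lH_l\le\mathfrak c
\]
for every $l$, where $\mathfrak c>0$. Then every planner satisfies
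\[
v(F)\le\E F(\hat\mu^0,\dots,\hat\mu^r)+270\,(r+1)\,\ell^{3/2}\,\mathfrak c\,\frac{\log N}{\sqrt N}.
\]
\end{theorem}

By conditioning, the conclusion extends to planners that also use independent randomization.

\paragraph{Bellman martingales.}
We first consider a single player and drop the index $j$. For a bounded Borel function $\psi$ of the record, define the Bellman values by
\[
y_K^+=\psi,\qquad y_m^-=\min_{a_m}y_m^+,\qquad y^+_{m-1}=\int y_m^-\,\mathrm{Law}(\zeta_m)(\dd\zeta_m).
\]
Here $y_m^+$ depends on the record up to round $m$, and $y_m^-$ does not depend on $a_m$. The constant $\phi(\psi):=y_0^+$ is the least expected cost of a strategy. It is attained by choosing the first minimizing action in each round. We have
\begin{equation}\label{eq:dec}
\psi=\phi(\psi)+M^\psi+R^\psi,\qquad
M^\psi:=\sum_{m}(y_m^--y_{m-1}^+),\qquad
R^\psi:=\sum_m(y_m^+-y_m^-)\ge0 .
\end{equation}
The term $M^\psi$ is a sum of martingale differences under any strategy, and $R^\psi$ is the accumulated regret. Even if $\psi$ and $\psi'$ are uniformly close, $M^\psi-M^{\psi'}$ can be large when there are many rounds. The next lemma shows that its fluctuations are paid for by regret.

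\begin{lemma}\label{lem:link}
Let $\eps>0$, $\|\psi-\psi'\|_\infty\le\eps$ and $0<\eta\le1$. For any planner running $N$ copies of the player,
\[
\E\exp\Big(\frac{N\eta}{2\eps}\,\hat\mu\big(M^\psi-M^{\psi'}-\eta(R^{\psi'}+2\eps)\big)\Big)\le1 .
\]
\end{lemma}

\begin{proof}
Let $\Delta_m^\pm:=y_m^\pm(\psi')-y_m^\pm(\psi)\in[-\eps,\eps]$. Put $\lambda:=\eta/(2\eps)$ and $G(x):=1+\lambda(\eps-x)$, so that $1\le G\le1+\eta$ on $[-\eps,\eps]$. Define a function of the record by
\[
P:=\prod_{m=1}^K\frac{G(\Delta_m^-)}{G(\Delta_{m-1}^+)} .
\]
Condition on the signals of all copies before round $m$. The $m$-th factors of the $N$ copies are then independent, and each has mean one because $G$ is affine. Hence $\E\exp(N\hat\mu(\log P))=1$.

It remains to bound $\log P$ from below. For $x,x'\in[-\eps,\eps]$, the mean value theorem gives
\[
\log G(x)-\log G(x')=\kappa\,(x'-x)\quad\text{for some }\kappa\in[\lambda(1-\eta),\lambda].
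\]
Let $\rho_m,\rho'_m\ge0$ be the $m$-th summands of $R^\psi$ and $R^{\psi'}$. Then $\Delta_m^+-\Delta_m^-=\rho_m'-\rho_m$, and so
\begin{align*}
\log P&=\log\frac{G(\Delta_K^+)}{G(\Delta_0^+)}+\sum_{m}\log\frac{G(\Delta_m^-)}{G(\Delta_m^+)}\\
&\ge\lambda(\Delta_0^+-\Delta_K^+)-2\lambda\eta\eps+\lambda(1-\eta)R^{\psi'}-\lambda R^\psi\\
&=\lambda\big(M^\psi-M^{\psi'}-\eta(R^{\psi'}+2\eps)\big).
\end{align*}
The last equality follows from \eqref{eq:dec}.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $\eps_s=2^{-s}\eps_0>0$, $\delta>0$ and $\bar s\ge1$ satisfy $\eps_{\bar s}\ge4\delta$ and $N\delta^2\ge\eps_1^2$. Let $\Psi_0=\{0\}$. For $1\le s\le\bar s$, let $\Psi_s$ be a deterministic finite set of bounded Borel functions with $\log|\Psi_s|\le N\delta^2/\eps_s^2$. Let $\psi_s\in\Psi_s$ be random elements with $\|\psi_s-\psi_{s-1}\|_\infty\le\eps_s$, which may depend on all signals. Then every planner satisfies
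\[
\E\big[\phi(\psi_{\bar s})-\hat\mu(\psi_{\bar s})\big]\le20\,\bar s\,\delta .
\]
\end{lemma}

\begin{proof}
Put $\eta_s:=\delta/\eps_s$. Then $\sum_{s=1}^{\bar s}\eta_s\le1/2$ and $N\eta_s^2\ge1$ for $s\ge1$. Let $\Xi_s$ be the positive part of the maximum of
\[
\hat\mu\big(M^\psi-M^{\psi'}-\eta_s(R^{\psi'}+2\eps_s)\big)
\]
over the pairs $(\psi,\psi')\in\Psi_{s-1}\times\Psi_s$ with $\|\psi-\psi'\|_\infty\le\eps_s$. There are at most $e^{2N\eta_s^2}$ such pairs. Lemma~\ref{lem:link} and Jensen's inequality give
\[
\E\,\Xi_s\le\frac{2\eps_s}{N\eta_s}\log\big(1+e^{2N\eta_s^2}\big)\le6\delta .
\]

Set $x_s:=-\hat\mu(M^{\psi_s})$, so that $x_0=0$. It suffices to work on the event $\hat\mu(\psi_{\bar s})\le\phi(\psi_{\bar s})$. Since $\|\psi_s-\psi_{\bar s}\|_\infty\le\eps_s$, on this event we have $\hat\mu(\psi_s)-\phi(\psi_s)\le2\eps_s$. By \eqref{eq:dec}, this means $\hat\mu(R^{\psi_s})\le x_s+2\eps_s$. Therefore
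\[
x_s-x_{s-1}\le\eta_s\big(\hat\mu(R^{\psi_s})+2\eps_s\big)+\Xi_s\le\eta_sx_s+4\delta+\Xi_s .
\]
Summing shows that $x^*:=\max_{0\le s\le\bar s}x_s$ satisfies $x^*\le x^*/2+\sum_s(4\delta+\Xi_s)$. Since $R^{\psi_{\bar s}}\ge0$,
\[
\phi(\psi_{\bar s})-\hat\mu(\psi_{\bar s})\le x_{\bar s}\le2\sum_{s=1}^{\bar s}(4\delta+\Xi_s).
\]
Taking expectations finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
\emph{Step 1: one sweep of best responses.}
Let $\omega$ denote the signals of all copies. For each $\omega$, define strategies $\pi^0,\dots,\pi^r$ and their record laws $\mu^0,\dots,\mu^r$ successively, as follows. The strategy $\pi^j$ is the optimal one given by the Bellman recursion for
\[
\psi^j(z):=F(\mu^0,\dots,\mu^{j-1},\delta_z,\hat\mu^{j+1},\dots,\hat\mu^r).
\]
These objects are measurable in $\omega$. For every $\omega$, telescoping gives
\begin{equation}\label{eq:sweep}
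v(F)\le F(\mu^0,\dots,\mu^r)=F(\hat\mu^0,\dots,\hat\mu^r)+\sum_{j=0}^r\big(\phi(\psi^j)-\hat\mu^j(\psi^j)\big).
\end{equation}
Fix $j$, and write $\psi=\psi^j$ and $\hat\mu=\hat\mu^j$. Set
\[
\delta:=10\,\ell^{3/2}\mathfrak c/\sqrt N,\qquad\eps_0:=3\ell\mathfrak c,\qquad\eps_s:=2^{-s}\eps_0 .
\]
We shall prove that $\E[\phi(\psi)-\hat\mu(\psi)]\le27\delta\log N$. Since $H_l\ge1$, we have $\|\psi\|_\infty\le\eps_0/3$, so the claim is trivial if $\eps_1<4\delta$. Otherwise choose $\bar s\ge1$ with $4\delta\le\eps_{\bar s}<8\delta$. Then $\bar s\le\log N$ and $N\delta^2\ge\eps_1^2$.

\emph{Step 2: approximation of $\psi$ by sampling.}
A \emph{sample} is a tuple of records of the players other than $j$. For a player $j'<j$, draw a fresh signal sequence and apply $\pi^{j'}$. For a player $j'>j$, draw a uniform index in $[N]$ and take the record of that copy. The draws are independent of one another and of $\omega$. Given $\omega$, the mean of $F(z,\text{sample})$ is $\psi(z)$.

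Let $\theta_s:=\eps_s/(3\ell)$. For $1\le s\le\bar s$ and each $l$ with $\beta_l>\theta_s$, draw
\[
n_{s,l}:=\big\lceil6\beta_l^2H_l/\theta_s^2\big\rceil\le7\beta_l^2H_l/\theta_s^2
\]
samples, and average $F_l(z,\text{sample})$ over them. Let $\tilde\psi_s(z)$ be the sum of these averages over such $l$. Put $\psi_0=\tilde\psi_0=0$ and
\[
\psi_s:=\psi_{s-1}+\big[\tilde\psi_s-\tilde\psi_{s-1}\big]_{\eps_s}.
\]

Fix $\omega$ and a signal sequence $\zeta$ of player $j$. Apply Hoeffding's inequality, with a union bound over the labels of player $j$. The average with index $(s,l)$ is within $\theta_s$ of its mean for all action sequences $a$, except with probability at most $2e^{H_l}e^{-3H_l}\le2(\ell N)^{-2}$. Each omitted term is bounded by $\theta_s$. Hence, except with probability at most $2/(\ell N)$,
\[
\max_a|\tilde\psi_s-\psi|(\zeta,a)\le\eps_s/3\qquad\text{for all }0\le s\le\bar s .
\]
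In that case no truncation occurs at $\zeta$, and $\psi_{\bar s}(\zeta,\cdot)=\tilde\psi_{\bar s}(\zeta,\cdot)$. In every case $|\psi_{\bar s}-\psi|\le4\eps_0/3$. Thus
\[
\E\Big[\max_a|\psi_{\bar s}-\psi|(\zeta,a)\,\Big|\,\omega\Big]\le\frac{8\delta}3+\frac{8\mathfrak c}N\le\frac{7\delta}2 .
\]
We integrate this bound in $\zeta$, once against the law of the signals and once against their empirical law. This gives
\begin{equation}\label{eq:last}
\E|\phi(\psi)-\phi(\psi_{\bar s})|+\E|\hat\mu(\psi)-\hat\mu(\psi_{\bar s})|\le7\delta .
\end{equation}

\emph{Step 3: chaining.}
Now condition on the fresh signals, the sampled indices, and the signals of all copies of the players other than $j$. The signals of the copies of player $j$ keep their joint law, and their actions are still those of a planner. The signals appearing in the samples are now fixed. The actions in the samples may depend on everything, but they enter $\psi_s$ only through their labels. So $\psi_s$ belongs to a fixed set $\Psi_s$ with
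\[
\log|\Psi_s|\le\sum_{s'\le s}\sum_ln_{s',l}H_l\le\sum_{s'\le s}\frac{63\,\ell^3\mathfrak c^2}{\eps_{s'}^2}\le\frac{84\,\ell^3\mathfrak c^2}{\eps_s^2}\le\frac{N\delta^2}{\eps_s^2}.
\]
Lemma~\ref{lem:chain} and \eqref{eq:last} give $\E[\phi(\psi)-\hat\mu(\psi)]\le20\delta\log N+7\delta\le27\delta\log N$. We conclude by \eqref{eq:sweep}.
\end{proof}

\subsection{Time discretization}

Assumption~\ref{as:1} is in force. We call a control \emph{adapted} if it is progressively measurable for a filtration in which $(W,U)$ is a Brownian motion and $\xi$ is known at time $0$. This includes team controls and the control of any cell of the array. Under Assumption~\ref{as:2} we allow values in $\conv A$. The bounds on the coefficients and their Lipschitz constants in $x$ extend to this set, because the coefficients are affine in $a$.

The constants $C_p$ depend only on $(\Lambda,T,p)$, since the Burkholder--Davis--Gundy (BDG) inequality in Euclidean norm does not depend on the dimension. As the dynamics have bounded coefficients, every adapted control satisfies
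\begin{equation}\label{eq:mom}
\big\|\sup\nolimits_t|X_t|\big\|_p+\|L_T\|_p+\|\Gamma(\alpha)\|_p\le C_p,\qquad\|X_t-X_s\|_p\le C_p|t-s|^{1/2}.
\end{equation}

\begin{lemma}\label{lem:stab}
Let $\alpha,\alpha'$ be adapted to the same filtration, let $X$ be the state under $\alpha$, and put $\mathsf b=(b,f)$. For $p\ge1$,
\[
\|\Gamma(\alpha)-\Gamma(\alpha')\|_p\le C_p\sup_{t\le T}\Big\|\int_0^t\big(\mathsf b(s,X_s,\alpha_s)-\mathsf b(s,X_s,\alpha'_s)\big)\dd s\Big\|_{2p}.
\]
If Assumption~\ref{as:2} holds and $\sup_t|\int_0^t(\alpha_s-\alpha_s')\dd s|\le\eps$ almost surely, then $\|\Gamma(\alpha)-\Gamma(\alpha')\|_p\le C_p\eps$.
\end{lemma}

\begin{proof}
Call the supremum $\varrho$, and let $(X',L')$ correspond to $\alpha'$. The difference $X-X'$ is the $b$-component of the displayed integral, plus time and stochastic integrals whose integrands are bounded by $C|X_s-X_s'|$. The BDG and Gronwall inequalities give $\sup_t\|X_t-X_t'\|_{2p}\le C_p\varrho$. It follows that $\|\log L_T-\log L_T'\|_{2p}\le C_p\varrho$. We use
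\[
|L_T-L_T'|\le(L_T+L_T')\,|\log L_T-\log L_T'|
\]
and add and subtract $f(s,X_s,\alpha_s')$ in the running cost. The first claim then follows from the Cauchy--Schwarz inequality and \eqref{eq:mom}.

For the second claim, put $I_t=\int_0^t(\alpha_s-\alpha'_s)\dd s$ and $\mathsf B_t=\mathsf B(t,X_t)$. The displayed integral equals $\mathsf B_tI_t-\int_0^t(\dd\mathsf B_s)I_s$. By It\^o's formula, BDG and \eqref{eq:mom}, its $L^{2p}$ norm is at most $C_p\eps$.
\end{proof}

\paragraph{Step controls.}
Let $N\ge3$. Choose a maximal $(N\sqrt n)^{-1}$-separated subset $\sA_i$ of $A_i$. In the affine case of Theorem~\ref{thm:sep} we choose it in $\conv A_i$ instead. Put $\sA=\prod_i\sA_i$, and let $\mathsf r$ be a Borel map that rounds each component to a nearest point of $\sA_i$. Then
\begin{equation}\label{eq:net}
|\mathsf r(a)-a|\le1/N,\qquad\log|\sA|\le D\log(1+2\Lambda N\sqrt n)\le CD\log(2n)\log N .
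\end{equation}
Let $t_m=mT/K$ and fix $a_0\in\sA$. A \emph{step control} equals $a_0$ on $[0,t_1]$. For $1\le m<K$, its value on $(t_m,t_{m+1}]$ is an element $a_m\in\sA$ known at time $t_m$.

\begin{lemma}\label{lem:sample}
Let $K\le N$, and let $\alpha$ be an adapted $A$-valued control. Let $\tau_m$ be uniform on $[t_{m-1},t_m]$, independently of one another and of everything else. With $\sA\subset A$, the step control $a_m=\mathsf r(\alpha_{\tau_m})$ satisfies $\E|\Gamma(\alpha)-\Gamma(a)|\le CK^{-1/2}$.
\end{lemma}

\begin{proof}
This is the usual randomized quadrature estimate; compare \cite{KW}. Include $(\tau_m)$ in the initial $\sigma$-field, and put $\beta_s=\mathsf b(s,X_s,\alpha_s)$. For $s\in(t_m,t_{m+1}]$, \eqref{eq:mom} and \eqref{eq:net} give $\|\mathsf b(s,X_s,a_m)-\beta_{\tau_m}\|_2\le CK^{-1/2}$. Given $(X,\alpha)$, the variables
\[
\frac TK\beta_{\tau_m}-\int_{t_{m-1}}^{t_m}\beta_s\,\dd s
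\]
are independent and centered. Each has $L^2$ norm at most $C/K$, so their partial sums have $L^2$ norm at most $CK^{-1/2}$. The intervals at the two ends of $[0,t]$ contribute $C/K$. Lemma~\ref{lem:stab} with $p=1$ concludes.
\end{proof}

Let $\zeta^j_m$ be the path $(U^j_t-U^j_{t_{m-1}})_{t\in[t_{m-1},t_m]}$. Define $\zeta^0_m$ in the same way from $W$, and include $\xi$ in $\zeta_1^0$. For each deterministic step control $a$, fix a Borel function $\Gamma(\zeta,a)$ that represents $\Gamma(a)$. There are finitely many such $a$. By pathwise uniqueness on successive grid intervals, $\Gamma(a)=\Gamma(\zeta,a)$ almost surely for every adapted step control as well.

\subsection{Separated patterns}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
By \eqref{eq:mom} we may assume $N\ge3$. We use the signals $\zeta^j_m$ in Theorem~\ref{thm:disc}. Player $0$ has only one possible action. Player $j\ge1$ chooses the step actions of all controllers with $S_i=\{j\}$, and the actions of round $K$ are unused. Profiles of strategies are step controls that respect the information pattern. A planner control of step form defines a discrete planner, and $F(\hat\mu^0,\dots,\hat\mu^r)$ is the average of $F$ over the cells. Note that $r\le n$.

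Fix a small $\kappa>0$ and an exponent $p$ with $\kappa(p-1)\ge1$. We shall use the inequality $\E|Y-[Y]_\theta|\le\theta^{1-p}\E|Y|^p$.

\emph{The Lipschitz case.}
Take $K=\lceil N^{1/3}\rceil$ and $F=[\Gamma(\zeta,a)]_{N^\kappa}$. By \eqref{eq:mom}, replacing $\Gamma$ by $F$ changes the expected cost of any adapted step control by at most $C/N$. In particular, $v(F)\ge V-C/N$.

Given a planner control, apply Lemma~\ref{lem:sample} in every cell with the same times $\tau_m$. Sampling and rounding act on each controller's component separately. The result is therefore a randomized planner control of step form, whose cost differs by at most $CK^{-1/2}$. Apply Theorem~\ref{thm:disc} with $\ell=1$, $\beta_1=N^\kappa$ and $H_1=K\log|\sA|+\log N$. We obtain
\[
V-V^N\le CN^{-1/6}+CnD\log(2n)\,N^{\kappa-1/6}(\log N)^2 .
\]
It suffices to choose $\kappa<1/6-\gamma$.

\emph{The affine case.}
Take $\bar l=\lfloor\log_2N\rfloor$ and $K=2^{\bar l}$. For $0\le l\le\bar l$, divide $[0,T]$ into $2^l$ equal intervals. For a control $\alpha$, let $\Pi_l\alpha$ equal $a_0$ on the first interval. On each later interval, let it equal the rounded mean of $\alpha$ over the preceding interval. The map $\Pi_l$ preserves adaptedness and acts on each controller's component separately. Also $\sup_t|\int_0^t(\Pi_l\alpha-\alpha)\dd s|\le C2^{-l}$. By Lemma~\ref{lem:stab}, every adapted control satisfies
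\begin{equation}\label{eq:level}
\|\Gamma(\Pi_l\alpha)-\Gamma(\alpha)\|_p\le C_p2^{-l}.
\end{equation}
Define $F=\sum_{l=0}^{\bar l}F_l$, where
\[
F_0=\big[\Gamma(\zeta,\Pi_0a)\big]_{N^\kappa},\qquad
F_l=\big[\Gamma(\zeta,\Pi_la)-\Gamma(\zeta,\Pi_{l-1}a)\big]_{2^{-l}N^\kappa}\quad(l\ge1).
\]
By \eqref{eq:mom} and \eqref{eq:level}, the truncation at level $l$ costs at most $C2^{-l}/N$ in $L^1$. Hence every adapted step control satisfies
\begin{equation}\label{eq:FG}
\E|F(\zeta,a)-\Gamma(a)|\le C/N .
\end{equation}

Each point of $\sA_i$ is a finite convex combination of points of $A_i$. Controller $i$ can play these points in turn on a grid interval, in the corresponding proportions. This turns any profile of strategies into a team control, and changes its cost by at most $C/K$ by Lemma~\ref{lem:stab}. Together with \eqref{eq:FG}, it gives $v(F)\ge V-C/N$. In the other direction, $\Pi_{\bar l}$ turns any planner control into one of step form. By \eqref{eq:level} and \eqref{eq:FG}, its expected $F$-cost is within $C/N$ of the original cost.

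For $l\ge1$, take $(\Pi_la^j,\Pi_{l-1}a^j)$ as the label of $a^j$, and for $l=0$ take a constant label. Theorem~\ref{thm:disc} applies with
\[
\ell=\bar l+1,\qquad\beta_l=2^{-l}N^\kappa,\qquad H_l=2^{l+1}\log|\sA|+\log(\ell N).
\]
By \eqref{eq:net} we may take $\mathfrak c=CN^\kappa D\log(2n)\log N$. Therefore
\[
V-V^N\le C/N+CnD\log(2n)\,N^{\kappa-1/2}(\log N)^{7/2},
\]
and we choose $\kappa<1/2-\gamma$.

\emph{The sparse array.}
In both cases the comparisons between $\Gamma$ and $F$ hold cell by cell. It remains to compare the sparse and the full averages of $F$. Fix all signals. At level $l$, the labels of all copies together take at most $e^{NH_l}$ values. By Hoeffding's maximal inequality, the expected maximum over these values of the absolute difference between the two averages of $F_l$ is at most
\[
\beta_l\sqrt{2\log(2e^{NH_l})/N^2}\le2\mathfrak c/\sqrt N .
\]
This bound allows the planner control to depend on the chosen cells. Theorem~\ref{thm:disc} holds for each choice of cells, so the only additional error is $2\ell\mathfrak c/\sqrt N$.

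\emph{Optimality of the exponent $1/2$.}
Take $d=1$, $A_i=[-1,1]$, $\xi$ uniform on $\{-1,1\}$, $f=a^1x$, and all other coefficients zero. Then $V=0$. The planner can give every copy of controller $1$ the action $-\operatorname{sign}\sum_k\xi^k$. By Khintchine's inequality, $V^N\le-T\,\E|N^{-1}\sum_k\xi^k|\le-cN^{-1/2}$. The mechanism is that of \cite[Proposition 3.1]{BEHZ}.
\end{proof}

\begin{remark}
The proof also produces a decentralized policy. Simulate the discretized array once, and perform the sweep of best responses in \eqref{eq:sweep}. Averaged over the simulation, the cost of the resulting team control exceeds the planner's cost by at most the bound in Theorem~\ref{thm:sep}. Each best response is a problem with a single decision maker.
\end{remark}

\subsection{Patterns with a public channel}

\begin{proof}[Proof of Theorem~\ref{thm:pub}]
We may assume that $N$ is large. Take $K=\lceil(\log N)^{2\gamma}\rceil$ and $\sA\subset A$. Round each coordinate of $U^1_{t_m}-U^1_{t_{m-1}}$ toward zero to a multiple of $1/K$ in $[-1,1]$. Call the result $c_m$. It lies in a set $\mathsf C$ with $(2K+1)^{d_1}$ elements. The rounding errors are independent of the past, are centered by symmetry, and have $L^p$ norm at most $C_p/K$.

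For a step control, let $\bar\Gamma$ be the cost computed from the Euler scheme for $(X,\log L)$, with $c_m$ in place of the increments of $U^1$. The rounding adds martingales of $L^p$ norm $O(K^{-1/2})$ to the usual error equations. The discrete likelihood has bounded moments, because symmetry and rounding toward zero give $\E e^{\theta\cdot c_m}\le e^{|\theta|^2T/(2K)}$. The BDG and Gronwall estimates for the Euler scheme therefore give $\E|\Gamma-\bar\Gamma|\le CK^{-1/2}$ and $\|\bar\Gamma\|_2\le C$. Hence, uniformly over adapted step controls,
\begin{equation}\label{eq:euler}
\E\big|\Gamma-[\bar\Gamma]_K\big|\le CK^{-1/2}.
\end{equation}

Take a planner control, apply Lemma~\ref{lem:sample}, and replace $\Gamma$ by $[\bar\Gamma]_K$ in every cell. Consider the cells with a given $k_1$. We may represent the $m$-th signal of $U^{1,k_1}$ as a Borel function of $c_m$ and an independent uniform variable. Condition on these uniform variables, on the times $\tau_m$, and on the other copies of channel $1$. Each action in round $m$ is now a table indexed by $(c_1,\dots,c_m)\in\mathsf C^m$. The table is a function of the signals, up to round $m$, of the copies of the sources $0,2,\dots,r$.

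We regard these tables as the actions of a discrete team. Player $0$ is as before, and player $j\ge2$ acts for the controllers who observe channel $j$. Player $1$ has constant signals and acts for the controllers who observe only channel $1$; the planner gives all its copies the same action. Let $F$ be the mean of $[\bar\Gamma]_K$ over $(c_m)$.

A profile of strategies defines a team control, so $v(F)\ge V-CK^{-1/2}$ by \eqref{eq:euler}. Theorem~\ref{thm:disc} applies with $\ell=1$, $\beta_1=K$ and
\[
H_1=K|\mathsf C|^K\log|\sA|+\log N=N^{o(1)},
\]
where we used $2\gamma<1$. Averaging over $k_1$ and over the conditioning gives $V-V^N\le CK^{-1/2}+N^{-1/2+o(1)}$, which proves the theorem.
\end{proof}

\section{An example with logarithmic error}\label{sec:low}

We now prove Theorem~\ref{thm:low}. If the pattern is not separated, some controller observes two channels. Their audiences differ, so another controller observes exactly one of them. After renumbering, controllers $1$ and $2$ both observe channel $1$, while channel $2$ is observed by controller $1$ but not by controller $2$. The other controllers and channels will not enter the coefficients.

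The idea is that the response of controller $2$ to the shared channel can encode a table of exponential size. The planner fills this table with its sample of channel $2$.

\subsection{A game over a finite field}

Fix $K\ge1$. Let $\K$ be the field of characteristic two with $2K\le|\K|<4K$. We write its elements as bit strings in a basis containing $1$. The game has three stages.
\begin{enumerate}
\item Independent fair bits $u=(u_1,\dots,u_K)$ and $y$ are shown to controller $1$ only.
\item For $m=1,\dots,K$, controller $1$ chooses $w_m\in\K$. Then an independent uniform $z_m\in\K$ is shown to both controllers.
\item Controller $2$ announces $\pi\in\K$.
\end{enumerate}
The team wins if
\begin{equation}\label{eq:win}
y+\sum_{m=1}^Kw_m(z_m-u_m)=\pi .
\end{equation}

\begin{lemma}\label{lem:game}
Every pair of deterministic strategies loses with probability at least $1/4$. For every table $\mathsf T:\{0,1\}^K\to\{0,1\}$, there are strategies for which the two sides of \eqref{eq:win} differ by $y-\mathsf T(u)$.
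\end{lemma}

\begin{proof}
Fix $u$, and run controller $1$ with $y=0$ and with $y=1$ on the same sequence $z$. Call its choices $w_m$ and $w'_m$. The difference of the two partial sums in \eqref{eq:win} satisfies
\[
\Delta_0=1,\qquad\Delta_m=\Delta_{m-1}+(w_m'-w_m)(z_m-u_m).
\]
Both $\Delta_{m-1}$ and $w_m'-w_m$ are determined before $z_m$. If $\Delta_{m-1}\ne0$, at most one value of $z_m$ gives $\Delta_m=0$. Thus $\Delta_K\neq0$ with probability at least $1-K/|\K|\ge1/2$. In that event one of the two runs loses, since $\pi$ depends only on $z$.

For the second claim, let $\widetilde{\mathsf T}:\K^K\to\K$ be the multilinear polynomial that agrees with $\mathsf T$ on $\{0,1\}^K$. Let $w_m$ be the slope of the affine function
\[
x\mapsto\widetilde{\mathsf T}(z_1,\dots,z_{m-1},x,u_{m+1},\dots,u_K),
\]
and let $\pi=\widetilde{\mathsf T}(z)$. The sum in \eqref{eq:win} telescopes to $\widetilde{\mathsf T}(z)-\mathsf T(u)$.
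\end{proof}

\paragraph{A quadratic loss.}
The bits of the left side of \eqref{eq:win} are computed by a circuit of AND and NOT gates, of size polynomial in $K$. At the end of the game we ask controller $1$ to announce the value of each gate. We then add up the following standard penalties \cite{Ros}:
\begin{itemize}
\item $ab-2(a+b)c+3c$ for an AND gate with inputs $a,b$ and announced value $c$;
\item $(a+c-1)^2$ for a NOT gate with input $a$ and announced value $c$;
\item $(c-c')^2$ for an announced output bit $c$ and the corresponding bit $c'$ of $\pi$.
\end{itemize}
Each penalty is zero when its relation holds, and is at least one otherwise.

List all bits in chronological order as $c_1,\dots,c_M$. The bits of $u$, $y$ and $z$ are \emph{coins}, and the others are \emph{moves}. Using $c_q^2=c_q$, write the total penalty as
\[
Q(c)=Q_0+\sum_qQ_qc_q+\sum_{p<q}Q_{pq}c_pc_q .
\]
On $\{0,1\}^M$ we have $Q\ge0$, and $Q\ge1$ whenever \eqref{eq:win} fails. If the gates are announced correctly, $Q$ counts the bits in which the two sides of \eqref{eq:win} differ. By adding unused moves, we may assume that $M=M_K$ is increasing in $K$, is bounded by a polynomial in $K$, and bounds the absolute values of the coefficients of $Q$.

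For a move $q$, let $i(q)\in\{1,2\}$ be the controller who makes it. For a coin $q$, let $i(q)=1$; controller $1$ will be asked to report it. Put $j(q)=1$ for the coins of $z$, and $j(q)=2$ for those of $u$ and $y$.

\subsection{Embedding in a two-dimensional diffusion}

Put $\nu_K=2(M_1+\dots+M_K)\ge2K$. Choose consecutive time windows in $[0,1]$ of lengths $\nu_K^{-2}$, $K\ge1$. The $K$-th game is played in the $K$-th window. We describe one window, which starts at a time $t_*$, and omit $K$ from the notation.

Divide the window into $2M$ equal consecutive intervals $I_1',I_1,\dots,I_M',I_M$. Rescale a fixed smooth nonnegative bump function to obtain $\varphi_q$, supported inside $I_q'$, and $\chi_q$, supported inside $I_q$, with $\int\varphi_q^2=\int\chi_q=1$. Define
\[
G_q=\int\varphi_q\,\dd U^{j(q)}\quad(q\text{ a coin}),\qquad
\bar c_q=\int\chi_q(t)\,\alpha_t^{i(q)}\,\dd t\in[0,1].
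\]
The $G_q$ are independent standard Gaussian variables, and the value of coin $q$ is $\mathbf 1_{\{G_q>0\}}$. With $\lambda=8M$, let
\begin{equation}\label{eq:loss}
\mathcal L(\alpha)=Q(\bar c)+\lambda\sum_{q\text{ coin}}\big(|G_q|-(2\bar c_q-1)G_q\big).
\end{equation}
The second term penalizes false reports.

\begin{lemma}\label{lem:gap}
Every team control satisfies $\E\mathcal L\ge3/16$. If $2^K\ge16N$, there is a planner control on the window, depending only on the copies of the channels, with $\E\mathcal L\le1/16$ in every cell.
\end{lemma}

\begin{proof}
Take a team control. Replace each $\bar c_q$ by $c_q=\mathbf 1_{\{\upsilon_q\le\bar c_q\}}$, where the $\upsilon_q$ are independent uniform variables. Since \eqref{eq:loss} is multilinear in $\bar c$, its expectation does not change.

Condition on the $\upsilon_q$, on the $|G_q|$, and on the processes
\[
U^j-\sum_{q\text{ coin},\ j(q)=j}G_q\int_0^\cdot\varphi_q(s)\,\dd s,\qquad j\in[r].
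\]
These are jointly independent of the coins. After conditioning, the path of $U^j$ up to the end of $I_q$ is a function of the coins $p\le q$ on channel $j$. The moves therefore form deterministic strategies for the game. By Lemma~\ref{lem:game}, equation \eqref{eq:win}, evaluated with the true coins, fails with probability at least $1/4$.

The event that some $|G_q|$ is smaller than $1/(2\lambda)$ has probability at most $M/(2\lambda)=1/16$. Outside this event, a false report costs at least one. If all reports are true and \eqref{eq:win} fails, then $Q(c)\ge1$. All terms of the rounded loss are nonnegative, so $\E\mathcal L\ge1/4-1/16$.

The planner knows $(u^k,y^k)$ for all $N$ copies of channel $2$ at the end of the first stage. It sets $\mathsf T(x)=y^k$ for the least $k$ with $u^k=x$, and $\mathsf T(x)=0$ if there is no such $k$. In every cell it plays the strategies of Lemma~\ref{lem:game} for $\mathsf T$, and reports all coins and gates truthfully. It enters bit $q$ by holding the action at $0$ or $1$ on $I_q$. This is a planner control, because the table is the same in all cells and the action $\widetilde{\mathsf T}(z)$ of controller $2$ depends on the cell only through $k_1$. The loss in cell $\bk$ is $\mathbf 1_{\{\mathsf T(u^{k_2})\ne y^{k_2}\}}$. It vanishes unless another copy has the same $u$, which has probability at most $N2^{-K}\le1/16$.
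\end{proof}

\paragraph{The coefficients.}
The state is $X=(\Theta,Y)$, with $\Theta_0$ uniform on $[0,2\pi]$ and $Y_0=0$. We take $h=0$, $g=0$ and
\begin{gather*}
\dd\Theta_t=\dd W^{(1)}_t,\qquad
\dd Y_t=\beta(t,\Theta_t,\alpha_t)\,\dd t+\dd W_t^{(2)}+\sum_{j=1}^2\varsigma^j(t,\Theta_t)\,\dd U^j_t,\\
f(t,(\theta,x_2),a)=x_2\,f_1(t,\theta,a)+f_2(t,a).
\end{gather*}
The coordinate $Y$ stores each bit on its own Fourier mode of $\Theta$. Let $\omega_q=\nu+q$. These frequencies are distinct over all bits and all windows. Let $e_q(t)=\exp(\omega_q^2(t-t_*)/2)$, which lies in $[1,e^2]$ on the window. For an amplitude $\eta=\eta_K>0$, define on the window
\begin{align*}
\beta&=\eta\sum_p\chi_p(t)\,a^{i(p)}\,\frac{\cos(\omega_p\theta)}{e_p(t)},
\qquad\qquad
\varsigma^j=\eta\sum_{p\text{ coin},\ j(p)=j}\varphi_p(t)\,\frac{\sin(\omega_p\theta)}{e_p(t)},\\
f_1&=2\eta\sum_q\chi_q(t)\,a^{i(q)}\Big(\sum_{p<q}Q_{pq}\,e_p(t)\cos(\omega_p\theta)-2\lambda\,\mathbf 1_{\{q\text{ coin}\}}\,e_q(t)\sin(\omega_q\theta)\Big),\\
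f_2&=\eta^2\sum_qQ_q\,\chi_q(t)\,a^{i(q)} .
\end{align*}
Outside the windows these functions are zero.

For $\eta_K\le1$, their derivatives of order at most $k$ on the $K$-th window are bounded by $C\eta_K\nu_K^{C}$, where $C$ depends only on $k$. Take $\eta_K=\nu_K^{-\rho}$, with $\rho$ so large that these bounds and $\eta_K^2M_K^3$ are summable in $K$. Then $\beta,\varsigma^j,f_1,f_2$ are of class $C^k$ with bounded derivatives. The functions $\beta,f_1,f_2$ are linear in $a$, so Assumptions~\ref{as:1} and~\ref{as:2} hold.

\begin{lemma}\label{lem:cost}
For every adapted control $\alpha$ such that $(\alpha,U)$ is independent of $(\Theta_0,W)$,
\[
\E\,\Gamma(\alpha)=\sum_{K\ge1}\eta_K^2\,\E\mathcal L_K(\alpha)-C_*,
\]
where the finite constant $C_*$ does not depend on $\alpha$.
\end{lemma}

\begin{proof}
For positive integers $\omega,\omega'$ and $s\le t$, we have $\E[\cos(\omega\Theta_s)\sin(\omega'\Theta_t)]=\E[\sin(\omega\Theta_s)\cos(\omega'\Theta_t)]=0$ and
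\[
\E[\cos(\omega\Theta_s)\cos(\omega'\Theta_t)]=\E[\sin(\omega\Theta_s)\sin(\omega'\Theta_t)]=\tfrac12\mathbf 1_{\{\omega=\omega'\}}e^{-\omega^2(t-s)/2}.
\]
Let $t\in I_q$. We condition on $(\alpha,U)$ and apply the ordinary and stochastic Fubini theorems to the integrals defining $Y_t$. The term $W^{(2)}_t$ and the earlier windows contribute nothing. We obtain
\begin{align*}
\E\big[Y_t\,e_p(t)\cos(\omega_p\Theta_t)\,\big|\,\alpha,U\big]&=\tfrac12\eta\,\bar c_p&&\text{for }p<q,\\
\E\big[Y_t\,e_q(t)\sin(\omega_q\Theta_t)\,\big|\,\alpha,U\big]&=\tfrac12\eta\,G_q&&\text{if $q$ is a coin}.
\end{align*}
The expected running cost over the window is therefore
\[
\eta^2\,\E\Big[\sum_qQ_q\bar c_q+\sum_{p<q}Q_{pq}\bar c_p\bar c_q-2\lambda\sum_{q\text{ coin}}G_q\bar c_q\Big]
=\eta^2\Big(\E\mathcal L-Q_0-\lambda\sum_{q\text{ coin}}\E|G_q|\Big).
\]
All terms are $O(\eta_K^2M_K^3)$, so we may sum over $K$.
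\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Let $v_K$ be the infimum of $\E\mathcal L_K$ over team controls. By Lemmas~\ref{lem:gap} and~\ref{lem:cost}, $v_K\ge3/16$ and $V\ge\sum_K\eta_K^2v_K-C_*$.

Given $N$, put $K_N=\lceil\log_2N\rceil+4$. The loss $\mathcal L_K$ depends on the control only through its restriction to the $K$-th window. The planner can therefore use the control of Lemma~\ref{lem:gap} on window $K_N$, and a team control with $\E\mathcal L_K$ arbitrarily close to $v_K$ on every other window. Lemma~\ref{lem:cost} applies in each cell, and gives
\[
V^N\le\sum_{K\ne K_N}\eta_K^2v_K+\frac{\eta_{K_N}^2}{16}-C_* .
\]
Hence $V-V^N\ge\eta_{K_N}^2/8=\nu_{K_N}^{-2\rho}/8$. Since $\nu_K$ is bounded by a polynomial in $K$, this is at least $c(\log N)^{-C}$.
\end{proof}

\begin{remark}
With $\eta_K=\nu_K^{-\log\nu_K}$, the coefficients are of class $C^\infty$. The same proof gives $V-V^N\ge\exp(-C(\log\log N)^2)$ for $N\ge3$, which still excludes every algebraic rate.
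\end{remark}

\section{Conclusion}\label{sec:ccl}

Replacing information constraints by shared actions turns a team problem into a sequence of standard control problems, whose values bound the optimal cost from below. Under Assumption~\ref{as:1}, the error is algebraic in $N$ for all models exactly when the pattern is separated. For separated patterns under Assumption~\ref{as:2}, the worst-case error is $N^{-1/2+o(1)}$. When a public channel is added to at least two private ones with disjoint audiences, the worst-case error lies between two negative powers of $\log N$.

Several questions remain. We do not know the best exponent for separated patterns under Assumption~\ref{as:1} alone; it lies between $1/6$ and $1/2$. The two logarithmic exponents do not match, and for overlapping patterns outside Theorem~\ref{thm:pub} we prove only the lower bound. Controlled volatilities, controlled sensors and dependence on conditional laws are not covered. Finally, our results concern the size of the particle problem, not the cost of solving it. The full array is invariant under separate permutations of each index, which suggests adapting the symmetric networks of \cite{LTY}. We have not tested this numerically.

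\end{document}
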